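# Sharp Conditions for Instrumental Variable Identification of Nonlinear Errors-in-Variables Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Instruments are known to identify a nonparametric regression with mismeasured regressors when the first-stage index has full support and the first-stage disturbance is independent of it. Existing theorems add two conditions. The characteristic function of the disturbance must not vanish, and the spectrum of the regression function (the support of its Fourier transform) must be an interval or, with several regressors, a set with the origin in its interior.

This paper studies how far these two conditions can be relaxed, for regression functions that grow at most like $|x|^k$ and disturbances with at least $k+1$ moments. We allow characteristic functions with no multiple zero, a restriction that is necessary. With one regressor and a fixed finite number of moments, the regression is identified for every such disturbance if and only if its spectrum $S$ is an interval. With exponential tails, it is so identified if and only if it is a polynomial or $\sum_{\lambda\in S}e^{-c|\lambda|}=\infty$ for all $c>0$.

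With $d\ge2$ regressors, a connected spectrum containing the origin suffices, even if its interior is empty, under three conditions: the characteristic function does not vanish on its boundary, the transform has order $r\le3$ there ($r\le4$ if $d=2$), and the disturbance has $\max(d,r+1)$ moments. The bounds on $r$ and the requirement of $d$ moments are best possible. In particular, the intercept of $x_1^4+x_2^4+x_3^4+x_1x_2x_3$ can fail to be identified.

## 1 Introduction

In a linear regression, instruments remove the bias caused by measurement error however many regressors are mismeasured. For the nonlinear regression
$$y=g(x^*)+\Delta y,\qquad x=x^*+\Delta x,\tag{1}$$
the usual argument breaks down (Amemiya (1985)). Hausman, Ichimura, Newey and Powell (1991) and Newey (2001) therefore added an equation $x^*=z-u$, where $z$ is the projection of $x$ on the instruments and $u$ is independent of them. The first of these papers identified polynomials in one variable from $E[y|z]$ and $E[xy|z]$.

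Schennach (2007, Theorem 1) obtained nonparametric identification for scalar $x^*$. She assumed that the characteristic function $\phi$ of $u$ has no zero, and that the Fourier transform $\gamma$ of $g$ is nonzero almost everywhere on an interval and vanishes outside it. Zinde-Walsh (2009) pointed out that the decomposition of $\gamma$ used in that proof need not exist, and gave a proof that requires only the support of $\gamma$ to be an interval.

Zinde-Walsh (2010, 2014) treated vector $x^*$ by integrating $\nabla\phi/\phi$ along paths in the support of $\gamma$, so connectedness already plays a role in her work. As stated in Zinde-Walsh (2010, Theorem 1), the result requires a convex support with the origin in its interior, on which $\phi\ne0$. This excludes polynomial, additive and single-index regressions, including logit and probit, whose transforms are supported on finitely many lines. Hu and Schennach (2008) follow a different route, based on conditional independence and injectivity assumptions that we do not make.

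We keep the model and obtain three results.

1. For scalar $x^*$, we replace the sufficient conditions by necessary and sufficient ones (Theorem 1). Simple zeros of $\phi$ do no harm. Under exponential tails, neither do gaps in the support of $\gamma$, unless that support is discrete and sparse.
2. For vector $x^*$, we prove identification for connected supports through the origin that need not have interior (Theorem 2). This requires a bound on the order of $\gamma$, enough moments, and $\phi\neq0$ on the boundary of the support.
3. We show that connectedness, the bound on the order and the number $d$ of moments cannot be improved (Theorems 3–5). In particular, the polynomial identification theorem does not extend to several regressors. It first fails in degree five with two regressors and in degree four with three or more.

Each negative result asserts that two different regression functions generate the same distribution of $(y,x,z)$ for some disturbances obeying the model. It does not assert this for all disturbances. Estimation is not considered.

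Several ideas are borrowed. Evdokimov and White (2012) used both simple zeros and exponential tails to extend Kotlarski's lemma. Our polynomial examples rest on the fact that a function need not lie in the ideal generated by its partial derivatives (Reiffen (1967), Saito (1971)). The example with too few moments adapts a construction of Whitney (1935) to Fourier transforms of measures.

## 2 Review of Weighted Fourier Algebras

We need to multiply generalized functions by characteristic functions that have only finitely many derivatives. This section collects the rules for doing so. We write $\hat\mu(\zeta)=\int e^{i\zeta\cdot u}d\mu(u)$ and fix an integer $k\ge0$.

**Definition 1** *Let $\mathcal G_k$ be the space of locally integrable functions $g$ on $\mathbb R^d$ with*
$$\|g\|=\sup_x\,(1+|x|)^{-k}\int_{|t-x|\le1}|g(t)|\,dt<\infty .$$
*The spectrum $S$ of $g$ is the support of its Fourier transform $\gamma$.*

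The spectrum of a real function is closed and symmetric. It is contained in $\{0\}$ exactly when $g$ is a polynomial.

**Definition 2** *For $q\ge0$, let $\mathcal M_q$ be the space of complex measures with $\|\mu\|_q=\int(1+|u|)^q d|\mu|<\infty$. Let $\mathcal M_{\exp}$ be the space of those with $\int e^{\eta|u|}d|\mu|<\infty$ for some $\eta>0$. The corresponding spaces of transforms are $\mathcal A_q$, with $\|\hat\mu\|_q=\|\mu\|_q$, and $\mathcal A_{\exp}$. A function $f$ is locally in $\mathcal A_q$ on an open set $U$ if $\chi f\in\mathcal A_q$ for all $\chi\in C_c^\infty(U)$.*

The space $\mathcal A_q$ is a Banach algebra, closed under conjugation, with $C_c^\infty\subset\mathcal A_q\subset C^{\lfloor q\rfloor}$. For $q\geq 1$, differentiation maps it into $\mathcal A_{q-1}$. A compactly supported element $f$ is the transform of a measure with a density, because $f=\chi f$ for some $\chi\in C_c^\infty$.

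Tonelli's theorem gives $\|\mu*g\|\le\|\mu\|_k\|g\|$. For $f=\hat\mu\in\mathcal A_k$, we *define* $f\gamma$ as the transform of $\mu*g$. This product is associative and continuous in $f$, and it is the usual product when $f\in C_c^\infty$. It has three further properties.

**(F1) Locality.** If $f$ or $\gamma$ vanishes on an open set, so does $f\gamma$, because $\chi(f\gamma)=(\chi f)\gamma=f(\chi\gamma)$. Hence $f\gamma$ is defined on $U$, and obeys the usual algebraic rules, whenever $f$ is locally in $\mathcal A_k$ on $U$.

**(F2) Consistency.** Suppose that $\gamma$ has *order* at most $r$ on $U$, that is, it extends continuously to $C^r_c(U)$. If $f$ is locally in $\mathcal A_{\max(k,r)}$, then $f\gamma$ is the usual product with a $C^r$ function. To see this, truncate the measure to a ball, apply the classical convolution theorem, and let the ball grow.

**(F3) Division.** If $f$ is locally in $\mathcal A_q$ and has no zero on $U$, the same is true of $1/f$. Indeed, Wiener's lemma for polynomial weights says that $1/(1+\hat h)\in\mathcal A_q$ if $\int(1+|u|)^q|h|\,du<\infty$ and $1+\hat h$ has no zero (Gel'fand, Raikov and Shilov (1964)). It suffices to apply this to $1+\chi(|f|^2-1)$ with $0\le\chi\le1$. Consequently, $f\gamma=0$ on $U$ implies $f=0$ on $S\cap U$.

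Measures have order zero, and the transform of a polynomial of degree $r$ has order $r$. For any $g\in\mathcal G_k$, the order is at most $r=\lfloor k+d/2\rfloor+1$. This is because $\chi\gamma$ is the transform of a function bounded by $C(1+|x|)^k$, and so lies in the Sobolev space $H^{-r}$.

We also use two classical theorems.

*Morse's theorem* (Morse (1939)). A real $C^d$ function on an open subset of $\mathbb R^d$ maps its critical points onto a set of Lebesgue measure zero.

*Whitney's spectral theorem* (Whitney (1948); see Malgrange (1966, Chapter II) for vector-valued, hence complex, functions). Let $I$ be an ideal of $C^r(U)$ that is closed under locally uniform convergence of derivatives up to order $r$. Suppose that at each point of $U$, the function $f\in C^r(U)$ has the same Taylor polynomial of order $r$ as some element of $I$. Then $f\in I$.

## 3 Identification

### 3.1 Observational equivalence

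Let $y$ be scalar, let $x,x^*,z,u$ take values in $\mathbb R^d$, and consider the model
$$\begin{aligned}y&=g(x^*)+\Delta y,& &E[\Delta y|z,u]=0,\\ x&=x^*+\Delta x,& &E[\Delta x|z,u,\Delta y]=0,\\ x^*&=z-u,& &u\text{ independent of }z,\quad E[u]=0.\end{aligned}\tag{2}$$
Only $(y,x,z)$ is observed. Let $F$ be the law of $u$ and let $\phi=\hat F$.

**Assumption 1** *The function $g$ is real and belongs to $\mathcal G_k$, the variable $z$ has a positive density on $\mathbb R^d$, and $E[(1+|y|)(1+|x|+|u|)\,|\,z]<\infty$ almost surely.*

**Assumption 2** *One of the following regimes is maintained: (P) $F\in\mathcal M_p$ for a fixed real $p\ge k+1$, or (E) $F\in\mathcal M_{\exp}$.*

Growth of order $k$ together with $k+1$ moments is the primitive condition that Schennach gives for the existence of the transforms. Under (E), $F\in\mathcal M_p$ for every $p$, so any lower bound on $p$ stated below holds automatically.

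We call $(g,F)$ a *structure*. Two structures are *equivalent* if some distribution of $(y,x,z)$ is generated by both. For a second structure $(\tilde g,\tilde F)$, we write $\tilde\gamma$, $\tilde S$ and $\psi$ in place of $\gamma$, $S$ and $\phi$.

**Lemma 1** *Under Assumptions 1 and 2, two structures are equivalent if and only if*
$$\phi\gamma=\psi\tilde\gamma,\qquad(\nabla\phi)\gamma=(\nabla\psi)\tilde\gamma.\tag{3}$$

**Proof.** Model (2) gives
$$E[y|z]=\int g(z-u)\,dF(u),\qquad E[(z-x)y|z]=\int u\,g(z-u)\,dF(u).\tag{4}$$
The transforms of these functions are $\phi\gamma$ and $-i(\nabla\phi)\gamma$, so (3) is necessary. The converse is proved in the Appendix. ∎

Because of the converse, our counterexamples concern the whole distribution of the data, and not just the two conditional moments (4).

**Assumption 3** *The functions $\phi$ and $\nabla\phi$ have no common zero in $\mathbb R^d$.*

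This assumption is necessary. If $\phi(a)=0$ and $\nabla\phi(a)=0$, then $(g,F)$ and $(g+\cos(a\cdot x),F)$ are equivalent by Lemma 1, whatever $g$ is. Unlike the requirement $\phi\neq0$, it admits the uniform distribution on an interval.

From now on, all structures satisfy Assumptions 1–3. We say that $g$ is *identified at $F$* if every structure equivalent to $(g,F)$ has $\tilde g=g$ almost everywhere. No condition on the spectrum is ever imposed on the competitor $\tilde g$.

**Lemma 2** *Let two structures be equivalent. Put $\Phi=(\phi,\nabla\phi)$, $\Psi=(\psi,\nabla\psi)$ and $m=\sum_j\Phi_j\overline{\Psi_j}/|\Psi|^2$.*

*(i) We have $\tilde\gamma=m\gamma$ and $\tilde S=S$. On $S$, we have $\Phi=m\Psi$ and $m\ne0$. If $0\in S$, then $m(0)=1$.*

*(ii) On $\{\psi\ne0\}$, the ratio $\rho=\phi/\psi$ is locally in $\mathcal A_p$ and satisfies $\tilde\gamma=\rho\gamma$ and $(\nabla\rho)\gamma=0$. On $S\cap\{\psi\ne0\}$, we have $\rho=m$ and $\nabla\rho=0$.*

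*(iii) The function $m$ is locally constant on the interior of $S$.*

**Proof.** (i) By Assumption 3 and (F3), $m$ is locally in $\mathcal A_{p-1}\subset\mathcal A_k$. Equation (3) reads $\Phi_j\gamma=\Psi_j\tilde\gamma$. Multiplying by $\overline{\Psi_j}/|\Psi|^2$ and summing gives $\tilde\gamma=m\gamma$. Thus $\tilde S\subset S$, and equality follows by symmetry. Since $(\Phi-m\Psi)\gamma=0$, (F3) gives $\Phi=m\Psi$ on $S$. The remaining claims follow from $\Phi\neq0$ and $\phi(0)=\psi(0)=1$.

(ii) The first equation in (3) gives $\tilde\gamma=\rho\gamma$. The second then gives $(\nabla\rho)\gamma=\psi^{-1}(\nabla\phi-\rho\nabla\psi)\gamma=0$. Now apply (i) and (F3).

(iii) Near an interior point $a$ with $\psi(a)\ne0$, use (ii). If $\psi(a)=0$, then $\operatorname{Re}\psi$ or $\operatorname{Im}\psi$ has nonzero gradient at $a$. Its zero set is a $C^1$ hypersurface (a point if $d=1$) that cuts a small neighborhood of $a$ into two connected open pieces. The function $m$ is constant on each piece by (ii), and it is continuous. ∎

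The next lemma goes in the opposite direction and is the source of all our counterexamples.

**Definition 3** *A multiplier for $g$ is a function $m$ on $\mathbb R^d$ without zeros that is locally in $\mathcal A_p$ under (P), or belongs to $\mathcal A_{\exp}$ under (E), and satisfies*
$$m(-\zeta)=\overline{m(\zeta)},\qquad m(0)=1,\qquad\nabla m(0)=0,\qquad(\nabla m)\gamma=0.$$

**Lemma 3** *Let $g,\tilde g\in\mathcal G_k$ be real, with $\tilde\gamma=m\gamma$ for a multiplier $m$. Then $(g,F)$ and $(\tilde g,\tilde F)$ are equivalent for some $F,\tilde F$ whose characteristic functions have no zero.*

**Proof.** Under (E), put $\sigma=1$. Under (P), take even nonnegative functions $\chi_j\in C_c^\infty$ equal to one on $\{|\zeta|\le j\}$, for $j\geq1$. Put $\sigma=\sum c_j\chi_j$, where $c_j>0$, $\sum c_j=1$ and $\sum c_j(\|\chi_j\|_p+\|m\chi_j\|_p)<\infty$.

In both regimes, $\sigma$ and $\sigma m$ have no zero. They are transforms of real measures of mass one and mean zero with the required tails. By Lemma 5 in the Appendix, there is a positive even $\kappa$ such that $\psi=\kappa\sigma$ and $\phi=\kappa\sigma m$ are characteristic functions of mean-zero laws in the same regime. Then $\phi\gamma=\psi\tilde\gamma$ and
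$$(\nabla\phi)\gamma=(\nabla\psi)m\gamma+\psi(\nabla m)\gamma=(\nabla\psi)\tilde\gamma.$$
Lemma 1 completes the proof. ∎

Under (P), Lemma 2(ii) supplies the converse of Lemma 3. Multipliers thus describe exactly which regression functions can be confused with $g$ when characteristic functions have no zero.

We next extend the theorems of Schennach and Zinde-Walsh to simple zeros.

**Lemma 4** *If $S$ is convex and has the origin in its interior, then $g$ is identified at every $F$.*

**Proof.** By Lemma 2, $m=1$ on $\operatorname{int}S$. Let $f=\chi(m-1)$ with $\chi\in C_c^\infty$. For $0<t<1$, the function $f(t\,\cdot)$ vanishes on the open set $t^{-1}\operatorname{int}S$, which contains $S$. Hence $f(t\,\cdot)\gamma=0$.

The measure with transform $f$ has a density, and dilation is continuous in weighted $L^1$. Therefore $f(t\,\cdot)\to f$ in $\mathcal A_k$ as $t\uparrow1$. It follows that $\chi(\tilde\gamma-\gamma)=f\gamma=0$ for every $\chi$. ∎

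### 3.2 One mismeasured regressor

**Theorem 1** *Let $d=1$ and let Assumptions 1–3 hold.*

*(i) Under (P), $g$ is identified at every $F$ if and only if $S$ is an interval (possibly $\mathbb R$, a point or empty).*

*(ii) Under (E), $g$ is identified at every $F$ if and only if $g$ is a polynomial or*
$$\sum_{\lambda\in S}e^{-c|\lambda|}=\infty\quad\text{for every }c>0.\tag{5}$$

*In either regime, when the condition fails, a counterexample exists in which neither characteristic function has a zero.*

**Proof.** *Polynomials.* The case $g=0$ follows from Lemma 2(i). If $g$ has degree $\ell\le k$, a $C^\ell$ function annihilates $\gamma$ exactly when its derivatives of order at most $\ell$ vanish at $0$. By Lemma 2(ii), this is true of $\rho'$. Since $\rho(0)=1$, it is also true of $\rho-1$. Hence $\tilde\gamma=\gamma$, in either regime.

*Part (i).* Nondegenerate intervals are covered by Lemma 4. If $S$ is not an interval, there are $0<a<b$ such that $S$ misses $[a,b]$ and meets $(b,\infty)$. Take a smooth even $m$ with values in $[1,2]$, equal to $1$ near $[-a,a]$ and to $2$ near $\{|\zeta|\ge b\}$. Then $m\in\mathcal A_p$ is a multiplier, and $m\gamma\ne\gamma$ is the transform of a real function in $\mathcal G_k$. Lemma 3 applies.

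*Part (ii), sufficiency.* The function $W=\psi\phi'-\phi\psi'$ is bounded and analytic in some strip $|\operatorname{Im}\zeta|<\eta$. It vanishes on $S$ by Lemma 2(i). The map $\tau(\zeta)=\tanh(c\zeta/2)$, with $c=\pi/(2\eta)$, sends this strip conformally onto the unit disc. For real $\lambda$,
$$e^{-c|\lambda|}\le1-|\tau(\lambda)|\le2e^{-c|\lambda|}.\tag{6}$$
The zeros $w_j$ of a nonzero bounded analytic function on the disc satisfy Blaschke's condition $\sum(1-|w_j|)<\infty$. So (5) forces $W\equiv0$. Then $\phi/\psi=1$ near the origin, and $\phi\equiv\psi$ by analyticity. Hence $m\equiv1$ in Lemma 2, and $\tilde g=g$.

*Part (ii), necessity.* Suppose that $g$ is not a polynomial and that the sum in (5) is finite for some $c$. Define $\tau$ with this $c$, and let
$$B(\zeta)=e^{-\zeta^2}\prod_{\lambda\in S,\ \lambda>0}\frac{\tau(\lambda)^2-\tau(\zeta)^2}{\tau(\lambda)^2\,\bigl(1-\tau(\lambda)^2\tau(\zeta)^2\bigr)}.$$
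By (6), the product is a constant multiple of a convergent Blaschke product in $\tau(\zeta)^2$. Thus $B$ is analytic with Gaussian decay in the strip $|\operatorname{Im}\zeta|<\pi/(2c)$. Shifting the contour in the inversion formula shows that $B\in\mathcal A_{\exp}$. On the real line, $B$ is real and even, equals $1$ at the origin, and vanishes on $S\setminus\{0\}$.

Put $f=(1-B^{k+2})^{k+2}\in\mathcal A_{\exp}$. Then $f$ has a zero of order at least $k+2$ at the origin, and $f-1$ has such a zero at each point of $S\setminus\{0\}$.

The set $S$ is discrete. Localizing $\gamma$ at one of its points gives the transform of an exponential times a polynomial. This function belongs to $\mathcal G_k$, so the polynomial has degree at most $k$. It follows that $f'\gamma=0$ and that $f\gamma=\gamma$ away from the origin. In particular, $f\gamma\ne0$. For small $t>0$, the function $m=1+tf$ is a multiplier with $m\gamma\ne\gamma$, and Lemma 3 applies. ∎

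Condition (5) holds as soon as $S$ has a finite accumulation point, regardless of gaps. It therefore covers every nonzero square-integrable $g$. It fails for periodic functions. For $g(x)=\sum_{n\ge3}2^{-n}\cos(\lambda_nx)$, it holds when $\lambda_n=\log\log n$ and fails when $\lambda_n=\log n$.

### 3.3 Several mismeasured regressors

Two new difficulties appear when $d\ge2$. A function whose gradient vanishes on a connected set need not be constant there. Also, a function that vanishes on $S$ need not annihilate $\gamma$. The next theorem resolves both. Put $r_2=4$, and $r_d=3$ for $d\ge3$.

**Theorem 2** *Let $d\ge2$, let Assumptions 1–3 hold, and let $\phi\ne0$ on the boundary $\partial S$. Then $g$ is identified at $F$ if*

*(a) $S\cup\{0\}$ is connected;*

*(b) for some integer $r\le r_d$, $\gamma$ has order at most $r$ near each point of $\partial S$, and $p\ge r+1$;*

*(c) $p\ge d$.*

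*The restriction $r\le r_d$ can be dropped if $S$ is the closure of its interior. Condition (c) can be dropped if any two points of $S$ are joined by a rectifiable path in $S$.*

**Proof.** Take an equivalent structure, with $m$ and $\rho$ as in Lemma 2. We may assume that $S\ne\emptyset$. Since $S$ is closed, (a) implies that $0\in S$. By Lemma 2(i), $\psi\ne0$ on $\partial S$.

We first show that $m=1$ on $S$. By Lemma 2(iii), $m$ takes countably many values on $\operatorname{int}S$. On $\partial S$, we have $m=\rho$ and $\nabla\rho=0$, and $\rho$ is $C^d$ by (c). Morse's theorem shows that $\operatorname{Re}m(S)$ and $\operatorname{Im}m(S)$ have measure zero. Both sets are connected, so each is a point. Hence $m=m(0)=1$ on $S$.

If $S$ is connected by rectifiable paths, (c) is not needed for this step. Near each point of $S$, the function $m$ agrees on $S$ with a $C^1$ function whose gradient vanishes on $S$, namely $\rho$ or a constant. So $m$ is constant along each such path.

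We now have $\tilde\gamma=\gamma$ on $\operatorname{int}S$, and both vanish off $S$. Around a point of $\partial S$, take a ball $U$ on which $\psi\ne0$ and $\gamma$ has order at most $r$. Put $f=\rho-1\in C^{r+1}(U)$, so that $\tilde\gamma-\gamma=f\gamma$ on $U$. The set
$$I=\{h\in C^r(U):h\gamma=0\text{ on }U\}$$
is a closed ideal. By Lemma 2(ii) and (F2), it contains each $\partial_jf$. We check the hypothesis of Whitney's spectral theorem at each $b\in U$.

If $b\notin S$, then $\chi f\in I$ for any $\chi\in C_c^\infty(U\setminus S)$ equal to one near $b$.

If $b\in S$, then $f(b)=0$ and $\nabla f(b)=0$. Apply Lemma 6 in the Appendix to the Taylor polynomial of $f$ of order $r+1$ at $b$. Since $r\le r_d$, it gives polynomials $X_j$ such that $f$ and $\sum_jX_j\partial_jf\in I$ have the same Taylor polynomial of order $r$ at $b$. If $S$ is the closure of its interior, Lemma 6 is not needed, because that Taylor polynomial is zero.

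Thus $f\in I$, and $\tilde\gamma=\gamma$ on $U$. ∎

To illustrate, consider
$$g(x)=Q(x)+\sum_{j=1}^JG_j(\beta_j\cdot x).\tag{7}$$
Suppose that $Q$ is a polynomial of degree at most three and that the $\beta_j$ are nonzero and pairwise nonproportional. Suppose also that each $G_j$ grows at most quadratically and has an interval as its spectrum, as the logit, probit and positive-part functions do. Then $\gamma$ has order at most three, and $S\cup\{0\}$ is a finite union of segments or lines through the origin.

Taking $k=3$ and $p=4$, we conclude that (7) is identified in every dimension whenever $\phi\ne0$ on $S$. The competitors are not required to have the form (7). The order bound in (b) also holds for every bounded $g$ when $d\le5$.

## 4 Limits of Identification

We take conditions (a), (b) and (c) in turn. In this section, "$g$ can be confused with $\tilde g$" means that $(g,F)$ and $(\tilde g,\tilde F)$ are equivalent for some $F,\tilde F$ whose characteristic functions have no zero. The examples therefore satisfy the nonvanishing assumption of the earlier literature.

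### 4.1 Disconnected spectra

**Theorem 3** *Assume regime (P). Let $S$ be closed and symmetric, and suppose that $S\cup\{0\}$ is the union of two disjoint nonempty closed sets. Then some bounded $g$ with spectrum $S$ and with $\gamma$ of order zero can be confused with a different function. If one of the two sets is bounded, every real $g\in\mathcal G_k$ with spectrum $S$ can be.*

**Proof.** Let $C$ be one of the two sets, chosen bounded if possible. Replace it by $C\cap(-C)$ if $0\in C$, and by $C\cup(-C)$ otherwise. This gives a partition of $S\cup\{0\}$ into nonempty closed symmetric sets $S_0\ni0$ and $S_1$. Take a smooth even $m$ with values in $[1,2]$, equal to $1$ near $S_0$ and to $2$ near $S_1$. It is a multiplier for any $g$ with spectrum $S$, and $m\gamma\ne\gamma$.

To apply Lemma 3, we need $m\gamma$ to be the transform of a function in $\mathcal G_k$. If $C$ is bounded, we can take $m$ constant outside a compact set, so that $m\in\mathcal A_p$. In general, take a dense sequence $(\lambda_n)$ in $S$ and put
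$$g(x)=\sum_n2^{-n}\cos(\lambda_n\cdot x),\qquad\tilde g(x)=\sum_n2^{-n}m(\lambda_n)\cos(\lambda_n\cdot x).\tag{8}$$
Then $\gamma$ is a positive measure with support $S$, and $\tilde\gamma=m\gamma$. ∎

### 4.2 Polynomials

For polynomials, the question reduces to linear algebra. Let $P(\partial)$ denote the differential operator obtained by substituting $(\partial_1,\dots,\partial_d)$ into a polynomial $P$.

**Theorem 4** *Let $g\ne0$ be a polynomial of degree at most $k$. In either regime, the functions with which $g$ can be confused are exactly the functions $g+P(\partial)g$, where $P$ is a real polynomial satisfying*
$$P(0)=0,\qquad(\partial_jP)(\partial)\,g=0\quad\text{for }j=1,\dots,d.\tag{9}$$
*Every polynomial of degree at most $\min(k,r_d)$ is identified at every $F$. By contrast, each of*
$$x_1^4+x_2^4+x_3^4+x_1x_2x_3\quad(d\ge3,\ k\geq4),\qquad x_1^5+x_2^5-75x_1^2x_2^2\quad(d=2,\ k\geq5)$$
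*can be confused with itself plus any constant.*

**Proof.** The transform of $P(\partial)g$ is $P(-i\zeta)\gamma$. Given equivalent structures, write the Taylor polynomial of $\rho$ of order $k+1$ at the origin as $1+P(-i\zeta)$. The polynomial $P$ is real because $\rho(-\zeta)=\overline{\rho(\zeta)}$. Since $\gamma$ is supported at the origin and has order at most $k$, Lemma 2 gives $\tilde g=g+P(\partial)g$ and (9).

Conversely, suppose that (9) holds. Then $\nabla P(0)=0$, because an operator with nonzero constant term cannot annihilate a nonzero polynomial. Let $T$ be the Taylor polynomial of order $k+1$ at the origin of $e^{|\zeta|^2}\log(1+P(-i\zeta))$. Put $m=\exp(Te^{-|\zeta|^2})\in\mathcal A_{\exp}$. This function agrees with $1+P(-i\zeta)$ to order $k+1$ at the origin, so it is a multiplier. Lemma 3 applies.

The claim about degrees up to $r_d$ is Theorem 2 with $S=\{0\}$, where (c) is not needed.

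For the quartic, take $P=\zeta_1^4+\zeta_2^4+\zeta_3^4-96\zeta_1\zeta_2\zeta_3$. Then
$$(4\partial_1^3-96\,\partial_2\partial_3)g=96x_1-96x_1=0,\qquad P(\partial)g=72-96=-24.$$
For the quintic, take $P=\zeta_1^5+\zeta_2^5+\zeta_1^2\zeta_2^2$. Then
$$(5\partial_1^4+2\,\partial_1\partial_2^2)g=600x_1-600x_1=0,\qquad P(\partial)g=240-300=-60.$$
The other equations in (9) follow by symmetry or are trivial. Rescaling $P$ gives any constant. ∎

Thus $r_d$ cannot be raised in Theorem 2, even under exponential tails.

### 4.3 The number of moments

**Theorem 5** *Assume regime (P) with $k+1\le p<d$. There is a bounded continuous $g$ that can be confused with a different function, although $\gamma$ has order zero and $S$ is compact, connected and has the origin in its interior.*

**Proof.** Take $S$ and $f$ from Lemma 7 in the Appendix. Put $m=1+tf$, with $t>0$ small enough that $m>0$. Define $g$ and $\tilde g$ by (8). Since $\gamma$ is a measure carried by $S$ and $\nabla m=0$ on $S$, (F2) shows that $m$ is a multiplier. Since $m$ is not constant on $S$, we have $\tilde g\ne g$. Lemma 3 applies. ∎

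## 5 Conclusion

Under Assumptions 1–3 and with one mismeasured regressor, Theorem 1 says exactly which regression functions are identified for all disturbances, both with finitely many moments and with exponential tails.

With several regressors, Theorem 2 reaches the thin spectra of additive and index models. Section 4 exhibits three distinct ways in which identification can fail: the spectrum may be disconnected, the transform may be too singular, or the disturbance may have fewer than $d$ moments. The last two have no scalar counterpart.

We do not claim that the conditions $p\ge r+1$ and $\phi\ne0$ on $\partial S$ are necessary. For nonpolynomial regressions with thin spectra and order above $r_d$, Lemmas 2 and 3 still apply, but we have no purely geometric criterion.

## A Proofs

**Proof of Lemma 1 (converse).** Suppose that (3) holds. Then, for almost every $z$, the integrals in (4) converge absolutely and agree for the two structures. We construct the law of $(y,x)$ given such a $z$. Every step is measurable in $z$.

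Take independent $u\sim F$ and $\tilde u\sim\tilde F$, and put
$$v=u-\tilde u,\qquad b=g(z-u)+\tilde g(z-\tilde u)-E[g(z-u)].$$
Then $E[b|u]=g(z-u)$ and $E[b|\tilde u]=\tilde g(z-\tilde u)$. Moreover, $E[v]=0$, $E[vb]=0$ and $E[(1+|u|+|\tilde u|)|b|]<\infty$.

We first split $b$ into bounded terms of constant sign, each orthogonal to $v$. Let $\Sigma=E[vv'/(1+|v|)]$, with Moore–Penrose inverse $\Sigma^+$. Almost surely, $v$ lies in the range of $\Sigma$. For $n\in\mathbb Z$, put
$$b_n=b\,1(n\le b<n+1),\quad e_n=E[vb_n],\quad h_n=\frac{e_n'\Sigma^+v}{1+|v|},\quad\epsilon_n=\|\Sigma^+\|\,|e_n|.$$
Then $E[vh_n]=e_n$, $|h_n|\le\epsilon_n$, $\sum\epsilon_n<\infty$ and $\sum h_n=0$.

Let $s_n=1$ for $n\ge0$ and $s_n=-1$ otherwise. List the variables $b_n-h_n+s_n\epsilon_n$, together with the constant $-\sum s_n\epsilon_n$, as $q_1,q_2,\dots$. Each $q_j$ is bounded and of constant sign, so there is a constant $M_j\ne0$ with $0\le q_j/M_j\le1$. Furthermore,
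$$E[vq_j]=0,\qquad\sum_jq_j=b,\qquad\sum_j|q_j|\le|b|+3\sum_n\epsilon_n.$$

Given $(u,\tilde u)$, draw an index $J$ equal to $j\ge1$ with probability $2^{-j}q_j/M_j$, and equal to $0$ with the remaining probability. Set $y=2^JM_J$ if $J\ge1$, and $y=0$ otherwise. Then $E[y|u,\tilde u]=b$ and $E[\,|y|\mid u,\tilde u]=\sum|q_j|$. Also, $E[v\,1(J=j)]=0$ for $j\geq1$, and hence for $j=0$. Therefore $E[u|y]=E[\tilde u|y]$. Call this common value $c(y)$.

Keep the laws of $(u,y)$ and $(\tilde u,y)$, but now make $u$ and $\tilde u$ conditionally independent given $y$. Define
$$x=z-u-\tilde u+c(y).$$
Then $E[x|u,y]=z-u$ and $E[y|u]=g(z-u)$. The same relations hold with $(\tilde u,\tilde g)$ in place of $(u,g)$. The bound on $\sum|q_j|$ and the inequality $E|y\,c(y)|\le E|yu|$ give the integrability required by Assumption 1. Both structures therefore generate this law of $(y,x,z)$. ∎

**Lemma 5** *Let $\mathcal M$ be $\mathcal M_p$ or $\mathcal M_{\exp}$, and let $\mu_1,\mu_2\in\mathcal M$ be real with mass one. There is a symmetric probability measure $H\in\mathcal M$ with $\kappa=\hat H>0$ such that $\mu_1*H\ge0$ and $\mu_2*H\ge0$.*

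**Proof.** Use the submultiplicative weight $(1+|u|)^p$, or $e^{\eta|u|}$ with $\eta$ small. Write $\mu_i=\mu_i'+\mu_i''$, where $\mu_i'$ is the restriction to $\{|u|\le T\}$. Let $\nu$ be the sum of $|\mu_1''|$, $|\mu_2''|$ and their reflections through the origin. Choose $T$ so large that $\nu$ has weighted norm below $1/4$. Then $R=\sum_{j\ge0}(2\nu)^{*j}$ belongs to $\mathcal M$ and satisfies $R/2-\nu*R=\delta_0/2$.

Let $\ell(u)=e^{-\epsilon|u|}$. Each $\mu_i'$ has mass above $3/4$, and $|\ell(u-v)/\ell(u)-1|\le e^{\epsilon T}-1$ for $|v|\le T$. So $\mu_i'*\ell\ge\ell/2$ for small $\epsilon$, and
$$\mu_i*\ell*R\ \ge\ \ell*(R/2-\nu*R)=\ell/2>0.$$
Let $H$ be $\ell*R$, normalized to mass one. Its transform is a positive multiple of $\hat\ell/(1-2\hat\nu)$. This is positive because $\hat\ell$ is a multiple of a Poisson kernel and $\hat\nu$ is real with $|\hat\nu|<1/4$. ∎

**Lemma 6** *Let $\mathfrak m$ be the maximal ideal of $\mathbb C[[\zeta_1,\dots,\zeta_d]]$. Let $P\in\mathfrak m^2$, and let $J$ be the ideal generated by the partial derivatives of $P$. Then $P\in J+\mathfrak m^4$. If $d=2$, then $P\in J+\mathfrak m^5$.*

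**Proof.** Both claims are invariant under formal changes of coordinates. Let $P_n$ be the homogeneous part of $P$ of degree $n$.

After a linear change, $P_2=\sum_{j\le\ell}\zeta_j^2$. For $j\le\ell$, we have $\zeta_j\in J+\mathfrak m^2$, and hence $\zeta_j^2\in J+\mathfrak m^4$. So $P_2\in J+\mathfrak m^4$. Euler's identity gives $2P_2+3P_3\in J+\mathfrak m^4$, and the first claim follows.

Now let $d=2$, with variables $s,t$. If $P_2\ne0$, repeated completion of the square gives formal coordinates in which $P=s^2+h(t)$. Since $h(0)=0$, the series $h$ is a multiple of $h'$. Hence $P\in J$.

Suppose that $P_2=0$, and let $J_3$ be the ideal generated by the partial derivatives of $P_3$. Every quartic form in $J_3$ lies in $J+\mathfrak m^5$. It therefore suffices to find $X=\alpha s\partial_s+\beta t\partial_t$ with $XP_3=P_3$ and $XP_4-P_4\in J_3$. Up to a linear change of coordinates, there are four cases.

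- If $P_3=0$, take $\alpha=\beta=1/4$.
- If $P_3=s^3+t^3$, then $J_3$ contains all quartics. Take $\alpha=\beta=1/3$.
- If $P_3=s^2t$, then $J_3$ contains all quartic monomials except $t^4$. Take $\alpha=3/8$ and $\beta=1/4$.
- If $P_3=s^3$, then $P_4\equiv ast^3+bt^4$ modulo $J_3=(s^2)$. When $b\ne0$, the substitution $t\mapsto t-as/(4b)$ removes the first term, and we take $\alpha=1/3$, $\beta=1/4$. When $b=0$, take $\alpha=1/3$, $\beta=2/9$. ∎

**Lemma 7** *Let $1\le p<d$. There exist a compact, connected, symmetric set $S\subset\mathbb R^d$ with the origin in its interior, and a real even $f\in\mathcal A_p$ vanishing near the origin, such that $\nabla f=0$ on $S$ and $f$ is not constant on $S$.*

**Proof.** We build a self-similar staircase in the manner of Whitney (1935). Its steps are placed on a lattice, which allows us to control the norm in $\mathcal A_p$.

*Geometry.* Let $K=\{|\zeta|\le1/3\}$, let $\mathbf e$ be the first unit vector, and put $a=-\mathbf e/3$ and $b=\mathbf e/3$. Fix a real $\theta\in C_c^\infty(\{|\zeta|<1/4\})$ equal to one on $\{|\zeta|\le1/5\}$.

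For a large integer $N$, consider the disjoint balls $(K+v)/N$, $v\in\mathbb Z^d$. Call such a ball *active* if it meets the support of $\theta$. Active balls lie in $\operatorname{int}K$. List the balls contained in $\{|\zeta|\le1/5\}$ as $T_1K,\dots,T_MK$, where $T_j\zeta=(\zeta+v_j)/N$. Then $M\ge cN^d$, with $c>0$ independent of $N$.

Choose disjoint polygonal arcs $\Gamma_0,\dots,\Gamma_M$ as follows. The arc $\Gamma_0$ joins $a$ to $T_1a$, the arc $\Gamma_j$ joins $T_jb$ to $T_{j+1}a$ for $0<j<M$, and $\Gamma_M$ joins $T_Mb$ to $b$. Apart from their endpoints, the arcs lie in $\operatorname{int}K$ and avoid all active balls. They can be drawn one after another: since $d\ge2$, and each arc but the last ends on a ball not yet touched, the remaining domain stays connected. Let $\Gamma$ be their union.

*First approximation.* Take a real $f_0\in C_c^\infty(\{\zeta_1>0\})$ equal to one near $b$. A partition of unity gives a real smooth $f_1$ such that

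- $f_1=f_0$ near the complement of $\operatorname{int}K$;
- $f_1=(j-1+f_0\circ T_j^{-1})/M$ near $T_jK$;
- $f_1=j/M$ near $\Gamma_j$.

This is possible because these closed sets meet only at endpoints of arcs, near which the prescriptions agree.

*Fixed point.* Consider the Banach space of real $w\in\mathcal A_p$ supported in $K$, and the operator
$$(Lw)(\zeta)=M^{-1}\theta(\zeta)\sum_{v\in\mathbb Z^d}w(N\zeta-v).$$
Write $w=\hat\mu$, and fix $\chi\in C_c^\infty$ equal to one on $K$. The periodic function $\sum_vw(\zeta-v)$ has Fourier coefficients $c_n=\int\hat\chi(u-2\pi n)\,d\mu(u)$, $n\in\mathbb Z^d$. The rapid decay of $\hat\chi$ gives $\sum_n|c_n|(1+2\pi|n|)^p\le C\|w\|_p$. Hence
$$\|Lw\|_p\le C\|\theta\|_p\,N^pM^{-1}\|w\|_p\le C'N^{p-d}\|w\|_p,$$
with $C'$ independent of $N$. Since $p<d$, we can fix $N$ so that $L$ is a contraction. Let $w$ solve $w=f_1-f_0+Lw$, and put $h=f_0+w=f_1+Lw\in\mathcal A_p\subset C^1$.

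The support of $w$ is a compact subset of $\operatorname{int}K$. So the support of $Lw$ is a compact subset of the union of the interiors of the active balls. Consequently,
$$h=j/M\ \text{ near }\Gamma_j,\qquad h\circ T_j=(j-1+h)/M\ \text{ on }K.$$
Thus $h(a)=0$ and $h(b)=1$. Also, $\nabla h=0$ on $\Gamma$ and on every image of $\Gamma$ under a composition of the $T_j$.

*The critical set.* Put $E_0=K$ and $E_{n+1}=\Gamma\cup\bigcup_jT_jE_n$. These sets are decreasing, compact and connected, and they contain $a$ and $b$. Their intersection $E$ is therefore compact and connected and contains $a$ and $b$. Every point of $E_n$ lies within $N^{-n}$ of $\Gamma$ or one of its images. By continuity, $\nabla h=0$ on $E$.

Finally, put
$$f(\zeta)=h(\zeta-\mathbf e)+h(-\zeta-\mathbf e),\qquad S=\{|\zeta|\le2/3\}\cup(E+\mathbf e)\cup(-E-\mathbf e).$$
The two terms of $f$ are compactly supported in $\{\zeta_1>2/3\}$ and $\{\zeta_1<-2/3\}$, respectively. So $f$ vanishes near the central ball, and $\nabla f=0$ on $S$. The ball meets the other two pieces at $\pm(a+\mathbf e)$, so $S$ is connected. Since $f(0)=0$ and $f(b+\mathbf e)=1$, the function $f$ is not constant on $S$. ∎

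## References

Amemiya, Y. (1985): "Instrumental Variable Estimator for the Nonlinear Errors-in-Variables Model," *Journal of Econometrics*, 28, 273–289.

Evdokimov, K., and H. White (2012): "Some Extensions of a Lemma of Kotlarski," *Econometric Theory*, 28, 925–932.

Gel'fand, I. M., D. A. Raikov, and G. E. Shilov (1964): *Commutative Normed Rings*. Chelsea.

Hausman, J., H. Ichimura, W. Newey, and J. Powell (1991): "Identification and Estimation of Polynomial Errors-in-Variables Models," *Journal of Econometrics*, 50, 273–295.

Hu, Y., and S. M. Schennach (2008): "Instrumental Variable Treatment of Nonclassical Measurement Error Models," *Econometrica*, 76, 195–216.

Malgrange, B. (1966): *Ideals of Differentiable Functions*. Oxford University Press.

Morse, A. P. (1939): "The Behavior of a Function on Its Critical Set," *Annals of Mathematics*, 40, 62–70.

Newey, W. (2001): "Flexible Simulated Moment Estimation of Nonlinear Errors-in-Variables Models," *Review of Economics and Statistics*, 83, 616–627.

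Reiffen, H.-J. (1967): "Das Lemma von Poincaré für holomorphe Differentialformen auf komplexen Räumen," *Mathematische Zeitschrift*, 101, 269–284.

Saito, K. (1971): "Quasihomogene isolierte Singularitäten von Hyperflächen," *Inventiones Mathematicae*, 14, 123–142.

Schennach, S. M. (2007): "Instrumental Variable Estimation of Nonlinear Errors-in-Variables Models," *Econometrica*, 75, 201–239. Statements cited here follow the working paper version.

Whitney, H. (1935): "A Function Not Constant on a Connected Set of Critical Points," *Duke Mathematical Journal*, 1, 514–517.

Whitney, H. (1948): "On Ideals of Differentiable Functions," *American Journal of Mathematics*, 70, 635–658.

Zinde-Walsh, V. (2009): "Errors-in-Variables Models: A Generalized Functions Approach," arXiv:0909.5390.

Zinde-Walsh, V. (2010): "Identification and Well-Posedness in a Class of Nonparametric Problems," arXiv:1010.2737.

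Zinde-Walsh, V. (2014): "Measurement Error and Deconvolution in Spaces of Generalized Functions," *Econometric Theory*, 30, 1207–1246; arXiv:1009.4217.
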